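# Shortest Orthogonal Decompositions of Generic Tensors, with an Application to Recursive Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated singular value decomposition of flattenings writes every real $(n\times\dots\times n)$-tensor of degree $d$ as a sum of at most $n^{d-1}$ pairwise orthogonal outer products, whereas the generic rank is only about $n^{d-1}/d$. We determine how much of this gap can be closed without giving up orthogonality. For every $d\ge3$, we show that almost all tensors need $(\frac23-o(1))\,n^{d-1}$ orthogonal summands, and we construct an open set of tensors for which $(\frac23+o(1))\,n^{d-1}$ suffice. With a smaller absolute constant, the lower bound holds for all $n$ and $d$. As an application, we show that on generic tensors of fixed degree, the output of recursive singular value decomposition can be shortened by a factor of at most $\frac32+o(1)$, and that this factor is attained.

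## 1. Introduction

The rank of a tensor, introduced by Hitchcock [8], is the least number of outer products of vectors that sum to it. For a matrix, the singular value decomposition (SVD) shows that these summands can be made orthogonal at no cost. For tensors of degree $d\ge 3$ this fails, and the cost depends on the kind of orthogonality required.

Király [10] studies decompositions in which any two summands are orthogonal in every factor, and reduces their computation to SVDs of flattenings. He also shows, by a dimension count, that the tensors admitting such a decomposition form a Lebesgue zero set [10, Proposition 2.18]. He contrasts this model with that of Denis and Dhorne [7] and Kolda [11], where the summands only have to be orthogonal as tensors. Decompositions of the second kind always exist, and their least length is called the *orthogonal rank*. In fact, Király's recursion produces one for an arbitrary tensor if the intermediate tensors are no longer assumed to have rank one; in this form it appears in Batselier, Liu and Wong [3]. This raises two questions. Up to which length does the zero set statement survive under the weaker orthogonality? And how much shorter than the output of the recursion can an orthogonal decomposition be?

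For tensors of size $n\times\dots\times n$, the bounds we know of are the following. The orthogonal rank is at most $n^{d-1}$, see [3, 14]; Zeng's refinement [20] gives the same number for almost all tensors. It is at least the rank, hence almost always at least $n^d/(dn-d+1)$. For the rank itself this parameter count is asymptotically sharp [1, 15], so comparison with the generic rank gives no more than about $n^{d-1}/d$. Spectral norm estimates give a lower bound of order $n^{d-1}/(d\log d)$ for Gaussian tensors, and show that $n^{d-1}$ is attained when $n=2,4,8$. These estimates are found in Li, Nakatsukasa, Soma and Uschmajew [14], who note that the maximal orthogonal rank is unknown in general. Dimensions have been studied for more rigid families, such as complete product bases of qubits [13] and decompositions that are orthogonal in two factors [18, 19]. The difficulty in the general case is that each pair of summands may choose the factor in which it is orthogonal, and the resulting equations are highly dependent.

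In this paper, we answer both questions asymptotically. The least $r$ for which the tensors of orthogonal rank at most $r$ have positive measure is
$$\Big(\tfrac23+O\big(n^{-1/3}+\sqrt{d/n}\,\big)\Big)\,n^{d-1},$$
see Theorem 3. For fixed $d$, this raises the parameter count by the factor $2d/3$ and lowers the upper bound by the factor $2/3$. The lower bound holds for all tensor sizes. It shows that a summand carries on average at most about $3n/2$ free parameters, rather than $dn$. The upper bound comes from an explicit configuration of four summands in size $2\times3\times3$.

Two ideas are borrowed. The lower bound conditions on a random subset of the summands to make most other pairs independent. This is the pinning argument of Montanari [16] and Raghavendra and Tan [17], which we apply to transcendence degree in place of entropy. The four summands in the construction have the orthogonality pattern of the "Shifts" product basis of Bennett et al. [4].

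## 2. Theoretical Background

### 2.1. Tensors and Orthogonal Rank

We consider tensors in $\mathbb R^{n_1\times\dots\times n_d}$ with $d\ge3$, and write
$$N=n_1\cdots n_d,\qquad n=\max_j n_j,\qquad [r]=\{1,\dots,r\}.$$
If all $n_j$ equal $n$, the space is denoted by $\mathbb R^{n^{\times d}}$. The entrywise scalar product satisfies
$$\big\langle u^{(1)}\otimes\dots\otimes u^{(d)},\,v^{(1)}\otimes\dots\otimes v^{(d)}\big\rangle=\prod_j\langle u^{(j)},v^{(j)}\rangle .$$
Thus two outer products are orthogonal exactly when they are orthogonal in at least one factor.

**Definition 2.1.** An *orthogonal decomposition* of $T$ of length $r$ is an expression $T=X_1+\dots+X_r$ in which the $X_i$ are pairwise orthogonal, nonzero outer products of vectors. The least possible length is the *orthogonal rank* $\operatorname{rank}_\perp T$. We denote by $\rho(n_1,\dots,n_d)$ the least $r$ such that $\{T:\operatorname{rank}_\perp T\le r\}$ is not a Lebesgue zero set.

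We work with this threshold because the orthogonal rank need not take a single value almost everywhere; see Remark 4.5.

### 2.2. Generic Tensors

**Definition 2.2.** A real tensor is *generic* if its entries are algebraically independent over $\mathbb Q$.

The other tensors lie in countably many hypersurfaces, so almost every tensor is generic.

We need the fact that a regular field extension is linearly disjoint from every extension from which it is free [12, Chapter VIII, Theorem 4.12]. In characteristic zero, $L/K$ is regular whenever $K$ is algebraically closed in $L$. This gives the following form of the result.

**Proposition 2.3.** *Let $K\subseteq\mathbb R$ be a field containing all real numbers algebraic over $K$. Let $L,L'\subseteq\mathbb R$ be finitely generated extensions of $K$ with*
$$\operatorname{trdeg}(LL'/K)=\operatorname{trdeg}(L/K)+\operatorname{trdeg}(L'/K).$$
*If the families $\alpha_s\in L$ and $\beta_t\in L'$ are each linearly independent over $K$, then so is the family of products $\alpha_s\beta_t$.*

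We also need that every contraction of a generic tensor to a matrix has nearly full rank.

**Lemma 2.4.** *Let $T$ be generic and $j\ne k$. Let $M\in\mathbb R^{n_j\times n_k}$ be the contraction of $T$ with arbitrary nonzero vectors $u^{(l)}\in\mathbb R^{n_l}$, $l\ne j,k$. Then*
$$\operatorname{rank}M\ge\min(n_j,n_k)-\sqrt{dn}.$$

*Proof.* Scale each $u^{(l)}$ so that one of its coordinates is $1$. Then $M$ is one $(n_j\times n_k)$-slice of $T$ plus a combination of the other slices. Hence the entries of $T$ are polynomials in the $u^{(l)}$, the entries of $M$, and the $N-n_jn_k$ entries of the other slices.

If $M$ has rank $q$, its entries generate a field of transcendence degree at most $n_jn_k-(n_j-q)(n_k-q)$. Therefore
$$N\le dn+N-(n_j-q)(n_k-q),$$
which gives the claim. $\square$

## 3. The Lower Bound

### 3.1. Revealing the Summands

Throughout this section, we fix a generic tensor $T$ and an orthogonal decomposition
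$$T=\sum_{i=1}^rX_i,\qquad X_i=w_i\cdot v_i^{(1)}\otimes\dots\otimes v_i^{(d)}.$$
We scale each $v_i^{(j)}$ so that its first nonzero coordinate is $1$. Then $w_i$ and the coordinates of the $v_i^{(j)}$ generate the same field as the entries of $X_i$.

**Definition 3.1.** For $S\subseteq[r]$, let $K_S$ be the field of real numbers that are algebraic over the field generated by the entries of the $X_i$, $i\in S$. Put $f(S)=\operatorname{trdeg}(K_S/\mathbb Q)$, and for $i\notin S$ put
$$h_i(S)=f(S\cup\{i\})-f(S)=\operatorname{trdeg}(K_S(X_i)/K_S).$$

Thus $h_i(S)$ counts the parameters left in $X_i$ once the summands in $S$ are known. It cannot increase when $S$ grows.

We average as follows. Choose $s$ uniformly from $\{0,\dots,r-1\}$, and then choose $(S,i)$ uniformly among the pairs with $|S|=s$ and $i\notin S$. Write $\mathbb E$ for the expectation, and $\mathbb E_s$ for the expectation given $s$. Set
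$$\eta_s=\mathbb E_s\,h_i(S),\qquad H=\mathbb E\,h_i(S)=\frac1r\sum_{s=0}^{r-1}\eta_s .$$
The number $\eta_s$ is the difference between the averages of $f$ over sets of size $s+1$ and of size $s$, so the sum telescopes to $f([r])$. We have $f([r])\ge N$ since $T$ is generic, and $r\le N$ by orthogonality. Hence
$$H\ge N/r\ge1. \tag{1}$$
It remains to bound $H$ from above.

**Definition 3.2.** For $i\notin S$, let $V_i^{(j)}(S)\subseteq\mathbb R^{n_j}$ be the orthogonal complement of
$$\{u\in K_S^{\,n_j}:\langle u,v_i^{(j)}\rangle=0\},$$
and let $m_i^{(j)}(S)$ be its dimension. The *box* of $X_i$ is
$$W_i(S)=V_i^{(1)}(S)\otimes\dots\otimes V_i^{(d)}(S).$$
We write $\omega_i(S)=\dim W_i(S)$, and $\ell_i(S)$ for the sum of the two largest of $m_i^{(1)}(S),\dots,m_i^{(d)}(S)$.

Note that $V_i^{(j)}(S)$ contains $v_i^{(j)}$ and has a basis with coordinates in $K_S$.

**Lemma 3.3.** *It holds that $h_i(S)\le\ell_i(S)+2\,\omega_i(S)^{1/3}$.*

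*Proof.* Let $m_1\ge\dots\ge m_d\ge1$ be the dimensions $m_i^{(j)}(S)$ in decreasing order. Expand each $v_i^{(j)}$ in a basis of $V_i^{(j)}(S)$ with coordinates in $K_S$. By our scaling, the coefficients satisfy a nontrivial affine relation over $K_S$. Counting $w_i$ as well, we obtain
$$h_i(S)\le1+\sum_j(m_j-1).$$

Let $q$ be the number of $j\ge4$ with $m_j\ge2$. Then $\sum_{j\ge3}(m_j-1)\le(q+1)m_3$, while $\omega_i(S)\ge2^qm_3^3$. The claim follows from the inequality $(q+1)^3\le2^{q+3}$, valid for all integers $q\ge0$. $\square$

### 3.2. Packing the Boxes

We now show that the boxes are small on average, because most pairs of them are orthogonal. For distinct $i,i'\notin S$, the number
$$h_i(S)-h_i(S\cup\{i'\})=f(S\cup\{i\})+f(S\cup\{i'\})-f(S)-f(S\cup\{i,i'\}) \tag{2}$$
is a nonnegative integer, symmetric in $i$ and $i'$. We call $i$ and $i'$ *dependent over $S$* if it is positive. Let $g_i(S)$ be the number of $i'$ for which this is the case.

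**Lemma 3.4.** *If $i$ and $i'$ are not dependent over $S$, then $W_i(S)\perp W_{i'}(S)$. Consequently,*
$$\sum_{i\notin S}\frac{\omega_i(S)}{1+g_i(S)}\le N. \tag{3}$$

*Proof.* Put $K=K_S$, and choose $j$ with $v_i^{(j)}\perp v_{i'}^{(j)}$. Taking bases of the $K$-spans of their coordinates, write
$$v_i^{(j)}=\sum_s\alpha_sp_s,\qquad v_{i'}^{(j)}=\sum_t\beta_tq_t,\qquad p_s,q_t\in K^{n_j},$$
where the $\alpha_s\in K(X_i)$ and the $\beta_t\in K(X_{i'})$ are each linearly independent over $K$. Then $\sum_{s,t}\alpha_s\beta_t\langle p_s,q_t\rangle=0$. Since (2) vanishes, Proposition 2.3 applies and gives $\langle p_s,q_t\rangle=0$ for all $s,t$.

The orthogonal complement of the $p_s$ has a basis in $K^{n_j}$, and this basis is orthogonal to $v_i^{(j)}$. So $V_i^{(j)}(S)$ lies in the span of the $p_s$. Likewise, $V_{i'}^{(j)}(S)$ lies in the span of the $q_t$. These two spaces are therefore orthogonal, and so are the boxes.

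For (3), we use the random ordering proof of the Caro–Wei bound [2]. Order $[r]\setminus S$ uniformly at random, and keep each $i$ that precedes all indices on which it is dependent. The index $i$ is kept with probability $1/(1+g_i(S))$. The boxes that are kept are pairwise orthogonal, so their dimensions sum to at most $N$. Taking expectations gives (3). $\square$

**Proposition 3.5.** *It holds that $\mathbb E\,\omega_i(S)^{1/3}\le\frac72H^{2/3}$.*

*Proof.* Put $\eta_r=0$ and $\Delta_s=\eta_s-\eta_{s+1}\ge0$. Summing (2) over $i'$ and averaging gives
$$\mathbb E_s\,g_i(S)\le(r-s-1)\Delta_s .$$
By Hölder's inequality, (3) and (1),
$$
\begin{aligned}
\mathbb E_s\,\omega_i(S)^{1/3}
&\le\Big(\mathbb E_s\frac{\omega_i(S)}{1+g_i(S)}\Big)^{1/3}\big(1+\mathbb E_s\,g_i(S)\big)^{1/3}\\
&\le\Big(\frac N{r-s}+N\Delta_s\Big)^{1/3}
\le H^{1/3}\Big[\Big(\frac r{r-s}\Big)^{1/3}+(r\Delta_s)^{1/3}\Big].
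\end{aligned}
$$
The average over $s$ of the first term in the bracket is at most $\int_0^1x^{-1/3}dx=\frac32$.

For the second term, summation by parts gives $\sum_s(s+1)\Delta_s=\sum_s\eta_s=rH$. By Hölder's inequality and $\int_0^1x^{-1/2}dx=2$,
$$\frac1r\sum_s(r\Delta_s)^{1/3}\le\Big(\frac1r\sum_s(s+1)\Delta_s\Big)^{1/3}\Big(\frac1r\sum_s\sqrt{\frac r{s+1}}\,\Big)^{2/3}\le2^{2/3}H^{1/3}.$$
The claim follows from $H\ge1$ and $\frac32+2^{2/3}<\frac72$. $\square$

### 3.3. The Two Largest Factors

Trivially $\ell_i(S)\le2n$. To improve this, we show that for any two factors, about $n$ other summands have to be orthogonal to $X_i$ in one of those two.

**Lemma 3.6.** *For every $i$ and all $j\ne k$, there is a set $J\subseteq[r]\setminus\{i\}$ with $|J|\le n$ such that, for every $S$ not containing $i$,*
$$m_i^{(j)}(S)+m_i^{(k)}(S)\le n+\sqrt{dn}+1+|J\setminus S|.$$

*Proof.* Contracting $T$ with the vectors $v_i^{(l)}$, $l\ne j,k$, gives the matrix
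$$M=\sum_{i'=1}^r\lambda_{i'}\,v_{i'}^{(j)}\big(v_{i'}^{(k)}\big)^\top,\qquad\lambda_{i'}=w_{i'}\prod_{l\ne j,k}\langle v_i^{(l)},v_{i'}^{(l)}\rangle .$$
Let $q=\operatorname{rank}M$, and apply the Cauchy–Binet formula to a nonzero $(q\times q)$-minor of $M$. This gives $q$ indices $i'$, all with $\lambda_{i'}\ne0$, such that the $v_{i'}^{(j)}$ are linearly independent and the $v_{i'}^{(k)}$ are linearly independent. Let $J$ be the set of these indices, with $i$ removed if present. By Lemma 2.4,
$$\min(n_j,n_k)-\sqrt{dn}-1\le|J|\le n .$$

For $i'\in J$ we have $X_{i'}\perp X_i$ and $\lambda_{i'}\ne0$. So the two summands are orthogonal in factor $j$ or in factor $k$. If moreover $i'\in S$, the corresponding vector of $X_{i'}$ has coordinates in $K_S$, and is therefore orthogonal to $V_i^{(j)}(S)$ or to $V_i^{(k)}(S)$, respectively. By linear independence,
$$m_i^{(j)}(S)+m_i^{(k)}(S)\le n_j+n_k-|J\cap S|=n_j+n_k-|J|+|J\setminus S|.$$
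Inserting the lower bound for $|J|$ finishes the proof. $\square$

**Proposition 3.7.** *It holds that $\mathbb E\,\ell_i(S)\le\frac32n+3\sqrt{dn}$.*

*Proof.* If $r=1$, the sets $J$ in Lemma 3.6 are empty and the claim is immediate. Let $r\ge2$, and condition on $s$ and $i$. Then $S$ is a uniform $s$-subset of $[r]\setminus\{i\}$.

For each pair $j\neq k$, the variable $Y_{jk}=|J\setminus S|$ is distributed as a sum of at most $n$ draws without replacement from a population of zeros and ones. Its mean $\mu_{jk}$ is at most $n\big(1-\frac s{r-1}\big)$. By Hoeffding [9, Section 6], the expectation of $\exp(t(Y_{jk}-\mu_{jk}))$ is at most $\exp(t^2n/8)$.

There are fewer than $d^2$ pairs. By Jensen's inequality, the expectation of $\max_{j\ne k}(Y_{jk}-\mu_{jk})$ is therefore at most
$$\min_{t>0}\Big(\frac{2\ln d}t+\frac{tn}8\Big)=\sqrt{n\ln d}.$$
The average of $1-\frac s{r-1}$ over $s$ is $\frac12$. So Lemma 3.6 yields
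$$\mathbb E\,\ell_i(S)\le n+\sqrt{dn}+1+\frac n2+\sqrt{n\ln d}\le\frac32n+3\sqrt{dn}.\qquad\square$$

Combining the estimates gives the lower bound. We have not optimized the constant in the error term.

**Theorem 1.** *Let $d\ge3$. Every generic tensor $T\in\mathbb R^{n_1\times\dots\times n_d}$, and hence almost every tensor, satisfies*
$$\operatorname{rank}_\perp T\ \ge\ \frac{N}{\min\big\{2n,\ \tfrac32n+3\sqrt{dn}\big\}+448\,n^{2/3}}.$$

*Proof.* By Lemma 3.3 and Propositions 3.5 and 3.7,
$$H\le\min\big\{2n,\tfrac32n+3\sqrt{dn}\big\}+7H^{2/3}.$$
If $H>512$, then $7H^{2/3}<\frac78H$, and hence $H<16n$. In either case $H\le512n$, so $7H^{2/3}\le448\,n^{2/3}$. The statement now follows from $r\ge N/H$, which is (1). $\square$

## 4. A Matching Construction

### 4.1. Splitting Matrices Orthogonally

We first give a criterion under which two matrices can be split jointly into orthogonal summands without any loss in length.

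**Lemma 4.1.** *Let $M,M'$ be real matrices of the same size such that $MM'^\top$ is nilpotent. Then $M$ and $M'$ are sums of $\operatorname{rank}M$ and $\operatorname{rank}M'$ matrices of rank one, such that all these summands together are pairwise orthogonal. The column and row spaces of each summand lie in those of the matrix it belongs to.*

*Proof.* We use induction on the sum of the ranks, the case $M=M'=0$ being empty. Recall that $AB$ is nilpotent if and only if $BA$ is.

*Case 1: there is a unit vector $b$ in the column space of $M$ with $M'^\top b=0$.* Split off $bb^\top M$. The remainder $\tilde M=(I-bb^\top)M$ has rank one less than $M$, and its column and row spaces lie in those of $M$. Since $M'^\top\tilde M=M'^\top M$ is nilpotent, induction applies to $\tilde M,M'$. All resulting summands have column space orthogonal to $b$, so they are orthogonal to $bb^\top M$.

*Case 2: there is a unit vector $c$ in the row space of $M'$ with $Mc=0$.* Split off $M'cc^\top$. The remainder $\tilde M'=M'(I-cc^\top)$ satisfies $M\tilde M'^\top=MM'^\top$, and we conclude in the same way, using row spaces.

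One of the cases always occurs. If $M=0\neq M'$, it is Case 2. If $M\ne0$, the nilpotent matrix $MM'^\top$ maps the column space of $M$ to itself, so it annihilates a unit vector $b$ in that space. Either $M'^\top b=0$, or a multiple of $M'^\top b$ serves as $c$. $\square$

**Corollary 4.2.** *Let $T=\sum_{l=1}^4a_l\otimes M_l$, with nonzero vectors $a_l$ and matrices $M_l$. Assume that*

- *$a_1\perp a_3$ and $a_2\perp a_4$,*
- *$M_1^\top M_4=0$ and $M_2^\top M_3=0$,*
- *$M_1M_2^\top$ and $M_3M_4^\top$ are nilpotent.*

*Then $\operatorname{rank}_\perp T\le\sum_l\operatorname{rank}M_l$.*

*Proof.* Apply Lemma 4.1 to $M_1,M_2$ and to $M_3,M_4$. It remains to compare a summand from the first pair with a summand from the second. For the indices $\{1,3\}$ and $\{2,4\}$, they are orthogonal in the first factor. For $\{1,4\}$ and $\{2,3\}$, they are orthogonal in the second. $\square$

### 4.2. A Configuration of Four Summands

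We fix the following vectors.

| $l$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|
| $a_l$ | $(1,0)$ | $(1,1)$ | $(0,1)$ | $(-1,1)$ |
| $b_l$ | $(1,1,0)$ | $(-1,0,1)$ | $(-1,0,-1)$ | $(1,-1,0)$ |
| $c_l$ | $(1,1,0)$ | $(1,-1,0)$ | $(-1,0,1)$ | $(-1,0,-1)$ |

They satisfy $\sum_lb_l=\sum_lc_l=0$ and
$$a_1\perp a_3,\quad a_2\perp a_4,\qquad b_1\perp b_4,\quad b_2\perp b_3,\qquad c_1\perp c_2,\quad c_3\perp c_4 .$$
Each $b_l$ has squared norm $2$, and the remaining scalar products among the $b_l$ equal $-1$. The same holds for the $c_l$.

For $\theta\in\mathbb R^2$, let $a_l(\theta)$ be $a_l$ rotated counterclockwise by the angle $\theta_1$ if $l$ is odd, and by $\theta_2$ if $l$ is even. The partial derivatives of $\sum_la_l(\theta)\otimes b_l\otimes c_l$ at $\theta=0$ are
$$t_1=a_3\otimes b_1\otimes c_1-a_1\otimes b_3\otimes c_3,\qquad t_2=a_4\otimes b_2\otimes c_2-a_2\otimes b_4\otimes c_4 .$$
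For perturbations $x=(x_l)$ of the $b_l$ and $y=(y_l)$ of the $c_l$, both in $(\mathbb R^3)^4$, define
$$D(x,y)=\sum_{l=1}^4a_l\otimes(x_l\otimes c_l+b_l\otimes y_l),$$
and four linear maps with values in $\mathbb R^2$:
$$
\begin{aligned}
P(x)&=(\langle b_1,x_4\rangle,\langle b_2,x_3\rangle),& P'(x)&=(\langle x_1,b_4\rangle,\langle x_2,b_3\rangle),\\
R(y)&=(\langle y_1,c_2\rangle,\langle y_3,c_4\rangle),& R'(y)&=(\langle c_1,y_2\rangle,\langle c_3,y_4\rangle).
\end{aligned}
$$

**Lemma 4.3.**

*(i) The map $D$ is onto $\mathbb R^{2\times3\times3}$.*

*(ii) Each of $P+P'$, $P-P'$ and $R$ maps $\ker D$ onto $\mathbb R^2$.*

*(iii) The pair $(P+P',R+R')$ maps the space of solutions $(\dot\theta,x,y)$ of $D(x,y)+\dot\theta_1t_1+\dot\theta_2t_2=0$ onto $\mathbb R^4$.*

*Proof.* (i) The image contains $a_l\otimes b_k\otimes c_l$ and $a_k\otimes b_k\otimes c_l$. For $k\ne l$, it therefore contains $\mathbb R^2\otimes b_k\otimes c_l$. Any three of the $c_l$ span $\mathbb R^3$, and so do the $b_k$, which proves (i).

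For (ii) and (iii), consider the following four solutions.

| | $\dot\theta$ | $x$ | $y$ |
|---|---|---|---|
| $z_1$ | $(0,0)$ | $(b_2-b_4,\ b_1,\ b_1,\ b_1)$ | $(c_4-c_2,\ -c_1,\ -c_1,\ -c_1)$ |
| $z_2$ | $(0,0)$ | $(b_3,\ b_3,\ b_2-b_4,\ -b_3)$ | $(-c_3,\ -c_3,\ c_4-c_2,\ c_3)$ |
| $z_3$ | $(1,0)$ | $(-b_3,\ b_1-b_3,\ b_1,\ b_1+b_3)$ | $(c_4-c_2,\ 0,\ c_2-c_4,\ 0)$ |
| $z_4$ | $(0,1)$ | $(-2b_2-2b_4,\ -b_4,\ 2b_2-2b_4,\ b_2)$ | $(0,\ c_1-c_3,\ 0,\ c_3-c_1)$ |

To check them, put $E_l=x_lc_l^\top+b_ly_l^\top$. The two slices of $D(x,y)$ are $E_1+E_2-E_4$ and $E_2+E_3+E_4$. Using only $\sum b_l=\sum c_l=0$, one finds:

- for $z_1$ and $z_2$, both slices vanish;
- for $z_3$, they are $b_3c_3^\top$ and $-b_1c_1^\top$, the slices of $-t_1$;
- for $z_4$, they are $b_2c_2^\top+b_4c_4^\top$ and $b_4c_4^\top-b_2c_2^\top$, the slices of $-t_2$.

The four linear maps take the following values.

| | $P$ | $P'$ | $R$ | $R'$ |
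|---|---|---|---|---|
| $z_1$ | $(2,-1)$ | $(-3,-1)$ | $(-3,1)$ | $(-2,1)$ |
| $z_2$ | $(1,3)$ | $(-1,2)$ | $(1,3)$ | $(1,2)$ |
| $z_3$ | $(1,-1)$ | $(1,-3)$ | $(-3,-3)$ | $(0,0)$ |
| $z_4$ | $(-1,6)$ | $(-2,1)$ | $(0,0)$ | $(3,3)$ |

On $z_1,z_2$, the maps $P+P'$, $P-P'$ and $R$ have determinants $-5$, $5$ and $-10$, which proves (ii). Statement (iii) follows from
$$\det\begin{pmatrix}-1&-2&-5&2\\0&5&2&5\\2&-4&-3&-3\\-3&7&3&3\end{pmatrix}=-208.\qquad\square$$

### 4.3. An Open Set of Short Decompositions

We now perturb a direct sum of copies of this configuration.

**Proposition 4.4.** *For every $m\ge1$, there is a nonempty open subset of $\mathbb R^{2\times(3m+3)\times3m}$ on which the orthogonal rank is at most $4(m+1)$.*

*Proof.* We take as parameters $\theta\in\mathbb R^2$ and matrices $B_l\in\mathbb R^{(3m+3)\times(m+1)}$ and $C_l\in\mathbb R^{3m\times(m+1)}$ for $l=1,\dots,4$. Put
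$$T=\sum_{l=1}^4a_l(\theta)\otimes B_lC_l^\top,\qquad Z=B_2^\top B_1C_1^\top C_2,\qquad Z'=B_4^\top B_3C_3^\top C_4,$$
$$G=\Big(B_1^\top B_4,\ \ B_2^\top B_3,\ \ \big(\operatorname{Tr}Z^{k+1},\operatorname{Tr}Z'^{\,k+1}\big)_{k=0,\dots,m}\Big).$$
If $G=0$, then $Z$ and $Z'$ are nilpotent. Corollary 4.2 then applies with $M_l=B_lC_l^\top$ and gives $\operatorname{rank}_\perp T\le4(m+1)$.

It therefore suffices to find a point with $G=0$ at which the differential of $(T,G)$ is surjective. By the implicit function theorem, every tensor near the value of $T$ at that point is then attained with $G=0$.

*Choice of the point.* Regard $B_l$ and $C_l$ as matrices whose entries are vectors in $\mathbb R^3$. The columns of both, and the rows of $B_l$, are indexed by $0,\dots,m$. The rows of $C_l$ are indexed by $1,\dots,m$. Let $\pi_\varepsilon$ be the point with $\theta=0$ and
$$(B_l)_{pp}=b_l,\qquad(C_l)_{qq}=c_l,\qquad(C_2)_{q,q-1}=\varepsilon c_1,\qquad(C_4)_{q,q-1}=\varepsilon c_3$$
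for $0\le p\le m$ and $1\le q\le m$, all other entries being zero.

Let $\Gamma$ be the nilpotent matrix of size $m+1$ whose nonzero entries are $\Gamma_{q,q-1}=1$. At $\pi_\varepsilon$ we have
$$B_1^\top B_4=B_2^\top B_3=0,\qquad B_2^\top B_1=B_4^\top B_3=-I,\qquad C_1^\top C_2=C_3^\top C_4=2\varepsilon\Gamma .$$
So $Z=Z'=-2\varepsilon\Gamma$ and $G=0$. Moreover,
$$\mathrm d\operatorname{Tr}Z^{k+1}=(k+1)(-2\varepsilon)^k\operatorname{Tr}(\Gamma^k\,\mathrm dZ),$$
and likewise for $Z'$. For $\varepsilon\ne0$, the differential of $(T,G)$ at $\pi_\varepsilon$ is thus surjective if and only if
$$\Lambda_\varepsilon=\Big(\mathrm dT,\ \mathrm d(B_1^\top B_4),\ \mathrm d(B_2^\top B_3),\ \big(-\operatorname{Tr}(\Gamma^k\mathrm dZ),-\operatorname{Tr}(\Gamma^k\mathrm dZ')\big)_{k=0,\dots,m}\Big)$$
is surjective there. The linear map $\Lambda_\varepsilon$ depends continuously on $\varepsilon$, including at $0$. So it is enough to show that $\Lambda_0$ is surjective, and then to take $\varepsilon\neq0$ small.

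*The components of $\Lambda_0$.* Write a tangent vector as $\dot\theta$ together with
$$(\dot B_l)_{pq}=x_l^{pq},\qquad(\dot C_l)_{qp}=y_l^{pq},$$
and set $y^{p0}=0$. At $\pi_0$ we have $\mathrm dZ=-\mathrm d(C_1^\top C_2)$ and $\mathrm dZ'=-\mathrm d(C_3^\top C_4)$. The $(2\times3\times3)$-blocks of $\mathrm dT$, the entries of the next two components, and the traces are, respectively,
$$
\begin{aligned}
\mathsf A_{pq}&=D(x^{pq},y^{pq})+\delta_{pq}(\dot\theta_1t_1+\dot\theta_2t_2),&&0\le p\le m,\ \ 1\le q\le m,\\
\mathsf B_{pq}&=P(x^{pq})+P'(x^{qp}),&&0\le p,q\le m,\\
\mathsf C_k&=\sum_{p=0}^{m-k}\big(R(y^{p,p+k})+R'(y^{p+k,p})\big),&&0\le k\le m .
\end{aligned}
$$

*Surjectivity.* We give these components arbitrary prescribed values in five steps. No step changes a value set in an earlier one.

1. Put $\dot\theta=0$ and $x^{p0}=0$. By Lemma 4.3(i), choose the $(x^{pq},y^{pq})$ with $q\ge1$ so as to set all $\mathsf A_{pq}$.

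2. For $1\le p<q$, add elements $z,z'\in\ker D$ at the positions $(p,q)$ and $(q,p)$. This changes $\mathsf B_{pq}+\mathsf B_{qp}$ by $(P+P')(z+z')$, and $\mathsf B_{pq}-\mathsf B_{qp}$ by $(P-P')(z-z')$. By Lemma 4.3(ii), we can set both. In the same way, adding an element of $\ker D$ at $(p,p)$ sets $\mathsf B_{pp}$ for $p\ge1$.

3. By Lemma 4.3(iii), take a solution $(\dot\theta,x,y)$ with $(P+P')(x)=0$ and any desired value of $(R+R')(y)$. Use this $\dot\theta$, and add $(x,y)$ at every position $(p,p)$ with $p\ge1$. This leaves all $\mathsf A_{pq}$ and $\mathsf B_{pq}$ unchanged, and changes $\mathsf C_0$ by $m\,(R+R')(y)$. So we can set $\mathsf C_0$.

4. For $k\ge1$, adding $z\in\ker D$ at $(0,k)$ changes $\mathsf C_k$ by $R(z)$, and otherwise affects only $\mathsf B_{0k}$ and $\mathsf B_{k0}$. By Lemma 4.3(ii), we can set $\mathsf C_k$.

5. For $p\ge0$, the variable $x^{p0}$ occurs only in $\mathsf B_{p0}$ and $\mathsf B_{0p}$. The map $(P,P'):(\mathbb R^3)^4\to\mathbb R^4$ is onto, since its four coordinates involve four different $x_l$. So we can set these remaining components. $\square$

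**Theorem 2.** *For every $n$, there is a nonempty open subset of $\mathbb R^{2\times n\times n}$ on which*
$$\operatorname{rank}_\perp T\le\tfrac43n+12 .$$
*For every $n$ and every $d\ge3$, there is a nonempty open subset of $\mathbb R^{n^{\times d}}$ on which*
$$\operatorname{rank}_\perp T\le\tfrac23n^{d-1}+7n^{d-2}.$$

*Proof.* Suppose the index set of a tensor is partitioned into product sets. Orthogonal decompositions of the corresponding subtensors then combine to one of the whole tensor. Moreover, nonempty open conditions on the subtensors define a nonempty open set of tensors.

Consider size $2\times n\times n$. If $n<6$, the $2n$ rows of the two slices suffice as summands. Otherwise, put $\mu=\lfloor n/3\rfloor$ and apply Proposition 4.4 to a subtensor of size $2\times3\mu\times(3\mu-3)$. In each of the two slices, the remaining entries split into $n-3\mu$ rows and $n-3\mu+3$ partial columns. The total length is at most
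$$4\mu+2(2n-6\mu+3)=4n-8\mu+6\le\tfrac43n+12 .$$

A tensor in $\mathbb R^{n^{\times d}}$ splits into $n^{d-3}\lfloor n/2\rfloor$ subtensors of size $2\times n\times n$ and at most $n^{d-3}$ matrices of size $n\times n$. This gives length at most $n^{d-3}\big(\frac n2(\frac43n+12)+n\big)$, as claimed. $\square$

Theorems 1 and 2 together determine the threshold.

**Theorem 3.** *For tensors of degree $d\ge3$, and with absolute implied constants,*
$$\rho(n,\dots,n)=\Big(\tfrac23+O\big(n^{-1/3}+\sqrt{d/n}\,\big)\Big)\,n^{d-1},\qquad\rho(2,n,n)=\tfrac43n+O(n^{2/3}).$$
*Moreover, $\rho(n,\dots,n)\ge n^{d-1}/(2+448\,n^{-1/3})\geq n^{d-1}/450$ for all $n$ and $d\geq 3$.*

*Proof.* Generic tensors have full measure, so Theorem 1 bounds $\rho$ from below. Nonempty open sets have positive measure, so Theorem 2 bounds it from above. $\square$

**Remark 4.5.** In the first part of Theorem 2, the open set cannot be replaced by a set of full measure. Let $n$ be even, and let the slices of $T$ be the identity and a skew-symmetric orthogonal matrix. Then $\|T\|^2=2n$, and the spectral norm is $\|T\|_\sigma=1$. The inequality $\operatorname{rank}_\perp T\ge\|T\|^2/\|T\|_\sigma^2$ from [14, Section 2.1] shows that the orthogonal rank equals $2n$ on a neighbourhood of $T$.

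**Remark 4.6.** For the ordinary real rank, the analogous threshold equals the complex generic rank [5], which is $(1+o(1))\,n^{d-1}/d$ for fixed $d$ [1, 15]. Orthogonality therefore raises the threshold by the factor $2d/3+o(1)$. For $d=3$, Buczyński and Michałek [6] show that every real tensor has rank at most $n^2/3+O(n^{3/2})$. Hence almost every $T\in\mathbb R^{n\times n\times n}$ satisfies $\operatorname{rank}_\perp T\ge(2-o(1))\operatorname{rank}T$.

## 5. Application to Algorithms

The following procedure is the recursion of [10, Algorithm 4], with one index split off at a time and without the rank one assumption in the recursive calls; see also [3]. We order the indices so that $n_d=n$.

> **Algorithm 1.** Recursive SVD.
>
> *Input:* a nonzero tensor $T$. *Output:* an orthogonal decomposition of $T$.
>
> 1. If $T$ is a vector, return $T$.
> 2. Compute an SVD $T=\sum_i\sigma_i\,u_i\otimes T_i$, with $\sigma_i>0$, of the flattening that separates the first index from the others.
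> 3. Decompose each $T_i=\sum_kY_{ik}$ recursively.
> 4. Return the summands $\sigma_i\,u_i\otimes Y_{ik}$.

The summands are pairwise orthogonal by induction, and there are at most $n_1\cdots n_{d-1}=N/n$ of them. Let $\operatorname{len}T$ denote their number, for any choice of the SVDs.

**Corollary 5.1.**

*(i) Every generic tensor $T$ of degree $d\geq 3$, of any size, satisfies*
$$\frac{\operatorname{len}T}{\operatorname{rank}_\perp T}\le\min\Big\{2,\ \tfrac32+3\sqrt{d/n}\Big\}+448\,n^{-1/3}.$$

*(ii) For fixed $d\ge3$ and $n\to\infty$, this ratio is $\frac32+o(1)$ on a subset of $\mathbb R^{n^{\times d}}$ of positive measure.*

*Proof.* Statement (i) follows from Theorem 1 and $\operatorname{len}T\le N/n$.

For (ii), let $T$ be generic and $n>d$. A tensor reached after $j-1$ levels of the recursion, with $j\le d-1$, is a nonzero multiple of a contraction of $T$ with unit vectors in the first $j-1$ indices. The rank of its flattening is at least that of any further contraction to the indices $j$ and $d$. By Lemma 2.4, this rank is at least $n-\sqrt{dn}$. Hence
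$$\operatorname{len}T\ge(n-\sqrt{dn})^{d-1}=(1-o(1))\,n^{d-1}.$$
On the generic tensors in the open set of Theorem 2, the ratio is therefore at least $\frac32-o(1)$, and (i) gives the matching upper bound. $\square$

## 6. Conclusion

We have shown that, for fixed degree, the zero set statement for factor-wise orthogonal decompositions extends to summand-wise orthogonal ones of length up to $(\frac23-o(1))\,n^{d-1}$, and that the constant $\frac23$ is best possible. Consequently, on generic tensors, no orthogonal decomposition is shorter than the recursive SVD by more than an absolute constant factor, and for fixed degree the sharp factor tends to $\frac32$.

Two questions remain open. Our upper bound holds on an open set, so the maximal orthogonal rank is only confined to the range from $(\frac23-o(1))\,n^{d-1}$ to $n^{d-1}$. Also, when $n\to\infty$ and $d$ is at least proportional to $n$, our bounds place the leading constant of the threshold between $\frac12$ and $\frac23$ without determining it.
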